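# On the consistent selection of a Markov order without a correct model: a threshold in Fisher information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Order selection by score matching is known to be consistent when one of finitely many parametric candidates is correct. We determine what remains possible when no model is known. Consider stationary ergodic processes in $\mathbb R^d$ whose density given the past is positive and continuous, and let $H_L$ be the mean Fisher information of $L\ge1$ consecutive observations given their past. Among the processes with $H_L<\infty$, one can decide consistently whether the Markov order is at most $k$ if and only if $k\le L$. The criterion MIC of Bian, Chan, Cheng and Tong, applied to a sieve of unnormalized densities, attains this limit almost surely, with no mixing condition and no prior bound on the order. The limit is already present for autoregressions with Gaussian noise of unknown variance and a Borel regression function: order one can be told from order two, but no method tells order two from order three. We also give a second fast criterion, which is strongly consistent without mixing under boundedness and $L^1$-smoothness conditions. On a class of uniformly ergodic chains, it detects a conditional covariance with one further lag at the minimax rate, up to logarithms.

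## 1 Introduction

Choosing the number of lags of a time series is a basic problem of nested model selection. Likelihood criteria require a normalized probability density function (PDF) for each candidate, a requirement that score matching (Hyvärinen, 2005) removes. Bian et al. (2025) proposed the criterion MIC, which multiplies the maximized score matching objective by a factor depending only on the sample size and the order. They proved consistency for a finite list of nested parametric models containing the truth, and indicated an extension to ergodic Markov processes. However, the order is a property of the process, and the shape of its PDF is seldom known. It is natural to ask whether the regularity behind score matching, a finite Fisher information, is enough by itself.

Two lines of work select the order without a parametric model. The first concerns discrete data. Csiszár and Shields (2000) proved that BIC needs no bound on the order for a finite alphabet; see also Peres and Shields (2005). Morvai and Weiss (2005) treated all stationary ergodic processes on a countable alphabet. The second concerns continuous data. Cheng and Tong (1992) used cross-validation for the order of a smooth autoregression function, and Chen and Hong (2012) and Zhou et al. (2023) tested the Markov property. These methods assume smoothness in all the lags and a rate of mixing.

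Some regularity is unavoidable. For independent samples, Shah and Peters (2020) showed that no valid test of conditional independence has nontrivial power. Boeken et al. (2026) ruled out even pointwise consistency for tests of finite precision, and restored it when one of the conditional laws is equicontinuous in the conditioning variable. Neykov et al. (2021) obtained minimax rates under Lipschitz conditions. A time series has extra structure, because each conditioning variable was itself generated with noise. We find out exactly how many lags this noise protects.

Our results are as follows, for stationary ergodic processes with conditional PDFs.

1. Suppose that the conditional PDFs are positive and continuous with finite mean Fisher information. Then MIC on a universal sieve recovers a finite order $k_0$ almost surely whenever a block of $k_0$ observations has finite mean Fisher information given its past. It diverges if the order is infinite (Theorem 1).
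2. Blocks that are shorter by one observation do not suffice for any method, even for uniformly ergodic autoregressions with Gaussian noise (Theorem 2).
3. A second criterion is strongly consistent without mixing if the block has a bounded stationary PDF and its conditional PDF is Lipschitz in an $L^1$ sense (Theorem 3). When transition PDFs on the unit cube also lie in $[1/2,3/2]$, it separates orders $k$ and $k+1$ at the rate $n^{-\min\{1/2,\,2/(kd+2)\}}$ in a weighted conditional covariance, up to logarithms. No method has a better exponent (Theorem 4).

Several tools are borrowed. Hiding information in the digits of a conditioning variable is the device of Shah and Peters (2020), and Baire's theorem was applied to testing by Dembo and Peres (1994) and Boeken et al. (2026). Lemma 1 adapts an argument of Györfi (1981). Cancelling nuisance factors within pairs goes back to Kalbfleisch (1978) and Liang and Qin (2000). Lower bounds from random perturbations on sparsely occupied cells appear in Robins et al. (2009).

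Section 2 defines the block information. Section 3 treats MIC and the limit of consistent selection, and Section 4 treats the second criterion. Section 5 concludes. All proofs are in Appendix A.

## 2 Fisher Information for Dependent Data

### 2.1 Fisher Divergence

Let $(X_t)_{t\in\mathbb Z}$ take values in $\mathbb R^d$, and let $\mathcal F_t=\sigma(X_s:s\le t)$. We observe $X_1,\dots,X_n$. For a given $k\ge0$, write
$$Z_t=(X_{t-k},\dots,X_{t-1}),\qquad D=kd.$$
The *order* $k_0$ is the least $k$ for which the law of $X_t$ given $\mathcal F_{t-1}$ is a function of $Z_t$. If there is none, $k_0=\infty$.

For a weakly differentiable PDF $p$, let $J(p)=\int\|\nabla p\|^2/p$, and put $J(p)=\infty$ for other PDFs. Let $\mathcal S$ be the set of positive continuous PDFs on $\mathbb R^d$ with $J(p)<\infty$.

**Assumption 1.** The process is stationary and ergodic, and almost surely the law of $X_t$ given $\mathcal F_{t-1}$ has a PDF $p_t$.

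**Assumption 2.** Almost surely $p_t\in\mathcal S$, and $EJ(p_t)<\infty$.

Neither assumption requires $p_t$ to depend continuously on the past. As in Bian et al. (2025), put
$$W(x,q)=-\|\nabla\log q(x)\|^2-2\Delta\log q(x).$$
If $p\in\mathcal S$ and $\log q$ has bounded first and second derivatives, integration by parts gives
$$\int W(x,q)p(x)\,dx=J(p)-D_F(p\|q),\qquad D_F(p\|q)=\int\|\nabla\log p-\nabla\log q\|^2p.\tag{2.1}$$

### 2.2 The Information in a Block

Let $\pi_t$ be the PDF of $Z_t$ given $\mathcal F_{t-k-1}$. Throughout, $h\in\{1,1/2,1/4,\dots\}$, and a *cell* is a half-open dyadic cube of side $h$ in $\mathbb R^D$. Let $\Pi_h$ replace a function by its average on each cell. Define
$$H_k=EJ(\pi_t),\qquad \omega_k(h)=E\|\pi_t-\Pi_h\pi_t\|_1.$$
Thus $H_1=EJ(p_t)$. For $k=0$ there is one cell, of measure one, and $H_0=\omega_0=0$. Integrating out the last observation shows that $\omega_k\le\omega_{k+1}$. The $L^1$ Poincaré inequality on each cell and the Cauchy–Schwarz inequality give
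$$\omega_k(h)\le h\sqrt D\,E\!\int\|\nabla\pi_t\|\le h\sqrt{DH_k}.\tag{2.2}$$
The first inequality needs differentiability only inside the cells.

For example, take a scalar stationary ergodic autoregression
$$X_t=\mu(X_{t-1},\dots,X_{t-k})+\varepsilon_t,$$
where $\varepsilon_t$ is independent of the past and has a PDF in $\mathcal S$, such as a Gaussian, Student or Baker PDF. Assumption 2 holds for every Borel $\mu$. If $\mu$ is uniformly Lipschitz in its first $k-1$ arguments, the chain rule gives $H_k<\infty$. Nothing is required of the last argument, since that lag always lies in the conditioning past.

## 3 MIC without a Correct Model

### 3.1 A Sieve of Unnormalized Models

Fix $f_1,f_2,\dots\in C_c^\infty(\mathbb R^d)$ whose gradients are uniformly dense among the gradients of all such functions. Define
$$q_j(x)=\exp\{f_j(x)-(1+\|x\|^2)^{1/2}\},\qquad \mathcal Q_n=\Big\{q_j:\ j\le\log n,\ \sup_x|W(x,q_j)|\le\log n\Big\}.$$
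We take $n$ large enough that $\mathcal Q_n$ is not empty. Put $h_n=2^{-\lfloor\sqrt{\log n}\rfloor}$ and $K_n=\lfloor(\log n)^{1/3}\rfloor$.

The *context of order $k$* at time $t$ lists the dyadic cubes of side $h_n$ containing $X_{t-1},X_{t-2},\dots$. The list stops after $k$ terms, or just before the first lag outside $[-1/h_n,1/h_n)^d$ if that comes earlier. Model $M_k$ assigns a member of $\mathcal Q_n$ to each context of order $k$, as the unnormalized conditional PDF of $X_t$. These models are nested, and in general all of them are false.

The maximized objective and the criterion are
$$GIC(k)=\frac1n\sum_r\max_{q\in\mathcal Q_n}\sum_{t\in r}W(X_t,q),\qquad MIC(k)=C(n,k)\,GIC(k),\qquad C(n,k)=e^{-k/\log n}.$$
Here $r$ runs over the contexts of order $k$, and $t\in r$ means that $K_n<t\le n$ and that the context at time $t$ is $r$. Let $\hat k$ maximize $MIC(k)$ over $0\le k\le K_n$. Its computation takes $n(\log n)^{O(1)}$ arithmetic operations and evaluations of $W$.

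### 3.2 Consistency of MIC

The ergodic theorem has no rate, so it cannot be applied directly to shrinking cells. Conditional PDFs repair this.

**Lemma 1.** *Suppose that Assumption 1 holds, and fix $k$. Let $Y_t$ be a fixed bounded function of $(X_t,X_{t-1},\dots)$, and let $g$ be the density of $B\mapsto E[Y_t1\{Z_t\in B\}]$. Let $I^{(n)}\subset[1,5n]$ be deterministic integer intervals with $|I^{(n)}|/n\to1$. Let $h\to0$ deterministically, with $h^{-D}=O(n^{1/4})$. Then the histogram with value*
$$(nh^D)^{-1}\sum_{t\in I^{(n)}}Y_t1\{Z_t\in c\}$$
*on each cell $c$ converges to $g$ in $L^1$ on every unit cell, almost surely.*

A quantized Markov process is usually not Markov. The next result bounds the discrepancy. Let $c_t$ be the cell containing $Z_t$, and put
$$\mathcal G_t=\mathcal F_{t-k-1}\vee\sigma(c_t),\qquad \beta_t(h)=\frac{\int_{c_t}|\pi_t-\Pi_h\pi_t|}{\int_{c_t}\pi_t}.$$

**Proposition 1.** *Suppose that Assumption 1 holds and $k\ge k_0$. Then $E\beta_t(h)\le\omega_k(h)$. For every bounded Borel function $f$ there are nonrandom numbers $\bar f(c)$ such that*
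$$|E[f(X_t)\mid\mathcal G_t]-\bar f(c_t)|\le\|f\|_\infty\,\beta_t(h).$$

**Theorem 1.** *Under Assumptions 1–2, the following hold almost surely.*

*(1) $\liminf\hat k\ge k_0$. In particular, $\hat k\to\infty$ if $k_0=\infty$.*

*(2) If $k_0<\infty$ and $H_{k_0}<\infty$, then $\hat k=k_0$ for all large $n$. The condition $H_{k_0}<\infty$ may be weakened to $\omega_{k_0}(h)=O(h^a)$ for some $a>0$.*

### 3.3 The Limit of Consistent Selection

The block length in Theorem 1 cannot be reduced, whatever method is used. A *test* is a Borel function $\phi_n(X_1,\dots,X_n)$ with values in $[0,1]$.

**Theorem 2.** *Fix $k\ge2$. Consider the scalar, stationary, uniformly ergodic processes*
$$X_t=\mu(X_{t-1},\dots,X_{t-k-1})+\sigma\varepsilon_t,$$
*where $\mu$ is Borel, $1<\sigma^2<2$, $\varepsilon_t$ is standard normal and independent of the past, and $H_j\le2j$ for all $j\le k-1$. No sequence of tests satisfies both $E\phi_n\to0$ for every such process of order $k$ and $E\phi_n\to1$ for every such process of order $k+1$.*

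**Corollary 1.** *Let $L\ge1$. On the class of processes in $\mathbb R^d$ satisfying Assumptions 1–2 and $H_L<\infty$, a consistent test of $k_0\le k$ against $k_0>k$ exists if and only if $k\le L$. In that case $1\{\hat k>k\}$ is strongly consistent.*

Sufficiency follows from Theorem 1, since $\omega_{k_0}\le\omega_L=O(h)$ when $k_0\le L$. Necessity follows from Theorem 2, after appending independent Gaussian white noise coordinates if $d>1$.

**Corollary 2.** *For stationary ergodic scalar autoregressions with a Borel regression function and Gaussian noise of unknown positive variance, MIC decides almost surely whether the order is zero, one, or at least two. No method consistently distinguishes order two from order three.*

**Remark 1.** The reason for the threshold is as follows. Noise makes the fine digits of an observation nearly independent of its past, so a single observation cannot store a message. Those digits can, however, serve as a key. The next observation can carry a message encrypted with that key, and the following one can read it. Two lags then imitate three.

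## 4 A Rate-Optimal Criterion: SWIC

### 4.1 A Fast Comparison of Pairs

Theorem 1 does not say how small an effect can be detected. For that purpose we compare times with nearly equal blocks.

List all pairs $(F'_i,F_i)$ of dyadic cubes of side at most one, with $F_i'\subset\mathbb R^{\ell_id}$ and $F_i\subset\mathbb R^d$, in an order such that $1\le\ell_i\le i$. For a given pair, let
$$U_t=1\{(X_{t-k-\ell_i},\dots,X_{t-k-1})\in F_i'\},\qquad V_t=1\{X_t\in F_i\}.$$
Consider an unnormalized conditional PDF $q(X_t\mid Z_t)\exp(\theta U_tV_t)$, with $q$ arbitrary. If $Z_s=Z_t$, the log-odds of the observed responses against the swapped responses are $\theta(U_s-U_t)(V_s-V_t)$. Both $q$ and the normalizing constants cancel.

Let $m$ be the largest power of two with $5m\le n$, and take the integer intervals $I_1=(m,2m]$ and $I_2=(4m,5m]$. Let $N_j(c)$ count the $t\in I_j$ with $Z_t\in c$. Define
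$$T(c)=\sum_{s\in I_1}\sum_{t\in I_2}1\{Z_s,Z_t\in c\}(U_s-U_t)(V_s-V_t),\qquad Q(c)=N_1(c)N_2(c)\{N_1(c)+N_2(c)\}.$$
For a union $R$ of cells, $T(R)$ and $Q(R)$ are the sums over its cells. The *swap information criterion* is
$$SWIC(k)=\max\Big\{\theta T(R)-\theta^2Q(R)-2(k+1)(D+1)\,\#(R)\log m-|\theta|m^2h^{D+1}\log^3m\Big\}.\tag{4.1}$$
The maximum is taken over

- $i\le\log m$ with $k+\ell_i\le m$;
- dyadic $h\in[1/m,1]$, and $\theta=\pm2^{-j}$ with $m^{-2}\le|\theta|\le1$;
- unions $R$ of $\#(R)\ge1$ disjoint dyadic cubes in $[-m,m)^D$ with sides in $[h,1]$.

An empty maximum is $-\infty$. We select $\tilde k=\min\{k:SWIC(k)\le0\}$.

Each $T(c)$ is a bilinear expression in the cell totals of $1,U,V$ and $UV$, and the best $R$ is found by pruning the dyadic tree. For fixed $k$ and $d$, the sign of $SWIC(k)$ therefore costs $n(\log n)^{O(1)}$ operations.

### 4.2 Consistency and Optimality of SWIC

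**Theorem 3.** *Under Assumption 1, $\liminf\tilde k\ge k_0$ almost surely. Suppose also that $k_0<\infty$, that the stationary PDF of $k_0$ consecutive observations is bounded, and that $\omega_{k_0}(h)=O(h)$. Then almost surely $\tilde k=k_0$ for all large $n$.*

Assumption 2 is not needed here, so bounded supports are allowed.

For uniform statements, fix $k\ge1$ and $M>0$. Let $\mathcal P$ be the class of stationary processes on $[0,1)^d$ of order at most $k+1$, with transition PDF in $[1/2,3/2]$ and $\omega_k(h)\le Mh$ for all $h$. Fix a pair of cubes with $\ell_i=1$, and let $p$ be the stationary PDF of $Z_t$. Put
$$\gamma=\int\operatorname{Cov}(U_t,V_t\mid Z_t=z)\,p(z)^2\,dz,\qquad r_n=n^{-\min\{1/2,\ 2/(kd+2)\}}.$$
Note that $\gamma=0$ when $k_0\le k$.

**Theorem 4.**

*(1) $P\{SWIC(k)>0\}$ tends to zero uniformly over the members of $\mathcal P$ with $k_0\le k$. It tends to one uniformly over those with $|\gamma|\ge r_n\log^4n$.*

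*(2) Let both cubes be $[0,1/2)^d$. There are $M_0,\eta>0$, depending only on $k$ and $d$, with the following property. If $M\ge M_0$ and $n$ is large, then for every test of $k_0\le k$ against $|\gamma|\ge\eta r_n$ in $\mathcal P$, the two worst-case error probabilities sum to at least $1/2$.*

**Remark 2.** For $k=d=1$, the proof of (1) needs only $|\gamma|/\sqrt{\log n/n}\to\infty$. This is the scale at which BIC detects one extra parameter in a correct regular model.

## 5 Conclusion

Under Assumptions 1–2, MIC needs neither a correct model nor a mixing rate to select a Markov order. Finite Fisher information for blocks of length $L$ allows every order up to $L$ to be recovered, and no method can go further on that class.

Several questions remain. We have proved no rate for MIC itself. The rate of SWIC is optimal only up to logarithms, and the smaller class with bounded $H_k$ may admit a faster one. The tuning constants were chosen to keep the proofs short, and we have not studied either criterion numerically.

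## A Appendix

The letter $C$ denotes constants that do not depend on $n$.

We use the following *martingale bound* repeatedly. Fix $k$, and let $\xi_t$ be $\mathcal F_t$-measurable, with $E[\xi_t\mid\mathcal F_{t-k-1}]=0$ and $|\xi_t|\le2\log n$. On each residue class modulo $k+1$ these variables are martingale differences. For an interval $I\subset[1,5n]$, Azuma's inequality gives
$$P\Big\{\Big|\sum_{t\in I}\xi_t\Big|>n^{2/3}\Big\}\le2(k+1)\exp\{-n^{1/3}/(C\log^2n)\}.$$
Hence, if $O(n)$ such sums are given for each $n$, almost surely all of them are at most $n^{2/3}$ in absolute value for large $n$.

### A.1 Proof of Lemma 1

Let $g_t$ be the density of $B\mapsto E[Y_t1\{Z_t\in B\}\mid\mathcal F_{t-k-1}]$. The $g_t$ form a bounded stationary ergodic sequence in $L^1(\mathbb R^D)$ with mean $g$. Birkhoff's theorem holds in norm for integrable variables in a separable Banach space (Mourier, 1953). Therefore $\bar g_n=n^{-1}\sum_{t\in I^{(n)}}g_t\to g$ in $L^1$ almost surely.

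The operators $\Pi_h$ are contractions of $L^1$ that converge strongly to the identity, so $\Pi_h\bar g_n\to g$. Apply the martingale bound to $Y_t1\{Z_t\in c\}-\int_cg_t$ for the $h^{-D}$ cells in a unit cell. On that unit cell, the $L^1$ distance between the histogram and $\Pi_h\bar g_n$ is eventually at most $h^{-D}n^{-1/3}$, which tends to zero. ∎

### A.2 Proof of Proposition 1

Given $\mathcal F_{t-k-1}$, the event $c_t=c$ has probability $\int_c\pi_t$. Summing over cells gives $E\beta_t(h)\le\omega_k(h)$.

Let $f^*(z)$ be a version of $E[f(X_t)\mid Z_t=z]$ bounded by $\|f\|_\infty$, and let $\bar f(c)$ be its Lebesgue average on $c$. Since $k\ge k_0$,
$$E[f(X_t)\mid\mathcal G_t]=E[f^*(Z_t)\mid\mathcal G_t]=\frac{\int_{c_t}f^*\pi_t}{\int_{c_t}\pi_t}.$$
Replacing $\pi_t$ by $\Pi_h\pi_t$ in the numerator yields $\bar f(c_t)$, and changes the ratio by at most $\|f\|_\infty\beta_t(h)$. ∎

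### A.3 Proof of Theorem 1

The number of contexts of order at most $K_n$ is $\exp\{O((\log n)^{5/6})\}=n^{o(1)}$. Also, $H_1>0$ because no PDF on $\mathbb R^d$ is constant. All limits below hold almost surely.

**Step 1: long contexts attain $H_1$.** First, $\inf_jD_F(p\|q_j)=0$ for every $p\in\mathcal S$. Indeed, $\log p+(1+\|x\|^2)^{1/2}$ has its gradient in $L^2(p)$. Truncate this function at a high level, multiply it by a slowly varying cutoff, and mollify. Each operation changes the gradient arbitrarily little in $L^2(p)$. For the last one, we use that $p$ is locally bounded above and below.

By dominated convergence, $E\min_{j\le N}D_F(p_t\|q_j)\to0$ as $N\to\infty$. Let $\epsilon>0$. By (2.1), there is an index $j_t$, a function of $p_t$ with finitely many values, such that $EW(X_t,q_{j_t})>H_1-\epsilon$.

The functions $W(\cdot,q_j)$ involved are bounded. The inequality therefore persists when $j_t$ is approximated closely enough in probability by a function of a context with fixed order $k'$ and fixed resolution. If $k_0<\infty$, we can take $k'=k_0$. This assignment belongs to $M_{k'}$ for all large $n$, so Birkhoff's theorem gives
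$$\liminf GIC(k')\ge H_1-\epsilon.\tag{A.1}$$
In particular, $\liminf GIC(k_0)\ge H_1$ when $k_0<\infty$.

**Step 2: short contexts do not.** Fix $k<k_0$. The martingale bound, (2.1) and Birkhoff's theorem give
$$GIC(k)=H_1-\frac1n\sum_r\min_{q\in\mathcal Q_n}\sum_{t\in r}D_F(p_t\|q)+o(1).\tag{A.2}$$
For $p,p'\in\mathcal S$ and any $q$,
$$D_F(p\|q)+D_F(p'\|q)\ge\rho(p,p'):=\tfrac12\int\|\nabla\log p-\nabla\log p'\|^2\min(p,p').$$
Positivity and continuity imply $\rho(p,p')>0$ for $p\ne p'$. Give $\mathcal S$ the separable metric of the Sobolev space $W^{1,1}$. By Fatou's lemma, $\rho$ is lower semicontinuous. The complement of the diagonal is thus covered by countably many open rectangles $S\times S'$, on each of which $\rho$ has a positive lower bound.

Since $k<k_0$, two copies of $p_t$ that are conditionally independent given $Z_t$ differ with positive probability. Hence for one of the rectangles, on which $\rho\ge\delta>0$ say,
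$$P(p_t\in S\mid Z_t)\,P(p_t\in S'\mid Z_t)>0$$
with positive probability. The sets $S$ and $S'$ are disjoint. Let $g$ and $g'$ be the densities in Lemma 1 for $Y_t=1\{p_t\in S\}$ and $Y_t=1\{p_t\in S'\}$. Then $\int_\Gamma\min(g,g')>0$ for some unit cell $\Gamma$.

For large $n$, every cell of side $h_n$ in $\Gamma$ is a context. Within each such cell, pair as many times having $p_t\in S$ as possible with times having $p_t\in S'$. Each pair contributes at least $\delta$ to the sum in (A.2), whatever $q$ is. By Lemma 1, the number of pairs divided by $n$ tends to $\int_\Gamma\min(g,g')$. Thus $\limsup GIC(k)<H_1$.

Since $K_n\to\infty$ and $C(n,j)\to1$ for each fixed $j$, comparison with (A.1) shows that eventually $\hat k\ne k$. This proves (1).

**Step 3: extra lags gain less than the penalty.** By (2.2), it suffices to assume $\omega_{k_0}(h)=O(h^a)$. Use Proposition 1 with $k=k_0$. The stationary sequence $\sum_hh^{-a/2}\beta_t(h)$, summed over dyadic $h$, is integrable. Therefore
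$$n^{-1}\sum_{t\le n}\beta_t(h_n)=O(h_n^{a/2}).$$

Let $w(c,q)$ be the number $\bar f(c)$ for $f=W(\cdot,q)$. Take a context $r$ of order at most $K_n$ and length at least $k_0$. Let $N(r)$ be its number of occurrences, and let $c$ be the cell given by its first $k_0$ entries. The event $\{t\in r\}$ belongs to $\mathcal G_t$. The martingale bound and Proposition 1 therefore give, for all such $r$, all $q\in\mathcal Q_n$ and all large $n$,
$$\Big|\sum_{t\in r}W(X_t,q)-N(r)w(c,q)\Big|\le n^{2/3}+\log n\sum_{t\in r}\beta_t(h_n).$$

Maximize over $q$ and sum over $r$. Uniformly in $k_0\le k\le K_n$, these contexts contribute to $GIC(k)$ the amount
$$\frac1n\sum_cN(c)\max_{q\in\mathcal Q_n}w(c,q)+O\big(n^{-1/3+o(1)}+h_n^{a/2}\log n\big),$$
where $c$ runs over the contexts of order and length $k_0$. The main term does not depend on $k$. Neither does the contribution of the contexts shorter than $k_0$. Hence
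$$\max_{k_0<k\le K_n}|GIC(k)-GIC(k_0)|=o(1/\log n).$$
Since $\liminf GIC(k_0)>0$, for large $n$ and all $k_0<k\le K_n$ we have
$$MIC(k)/MIC(k_0)\le e^{-1/\log n}\{1+o(1/\log n)\}<1.$$
This proves (2). ∎

### A.4 Proof of Theorem 2

At time $t$, write $x=X_{t-1}$, $y=X_{t-k+1}$, $z=X_{t-k}$ and $w=X_{t-k-1}$. When $k=2$, we have $x=y$. Call $t$ a *reading time* if $y\le0<z$. Two consecutive times cannot both be reading times. Let $s(v)=1$ for $v>0$ and $s(v)=-1$ otherwise.

**Step 1: a Baire space of models.** For Borel functions $\mu(y,z)$, identified when equal almost everywhere, put
$$\|\mu\|=\inf\Big\{\int_0^1G:\ G\ge0\text{ has period }1,\ |\mu(y,z)|\le G(y)+G(z)\text{ a.e.}\Big\}.$$
This norm dominates half the $L^1$ norm on each unit square. Absolutely convergent series converge, by summing their envelopes $G$. The functions of finite norm thus form a Banach space.

Let $\mathcal N$ consist of the pairs $(\mu,\sigma)$ with $\|\mu\|<1$ and $1<\sigma<\sqrt2$ for which $\mu$ is not almost everywhere a function of $y$ alone. It is a nonempty open set, and hence a Baire space. For each $\mu$, choose a version and an envelope with $\int_0^1G<1$ so that the bound holds everywhere.

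For $(\mu,\sigma)\in\mathcal N$ and $0\le\tau<1$, consider the recursion
$$X_t=\mu(y,z)+\frac{\tau^2}{\sigma^2}\,1\{y\le0<z\}\,s(w)\{x-\mu(z,w)\}+\sigma\varepsilon_t.\tag{A.3}$$

**Step 2: these processes belong to the class of the theorem.** Call $v$ *good* if $G(v)\le2$. The set $S$ of good points in $[0,1]$ has measure at least $1/2$. The fractional part of a normal variable with variance at least one has density at least $1/2$. So $X_t$ is good with probability at least $1/4$, whatever the past.

Suppose that the last $k+1$ values are good, and that either $t$ is not a reading time or $X_{t-1}\in S$. Then the conditional mean in (A.3) is at most $9$ in absolute value. The conditional PDF of $X_t$ is therefore bounded below on $S$ by an absolute constant.

Start from any state at time zero, and require $X_1,\dots,X_{k+1}$ to be good. Require $X_{k+2}$ to be good if $k+2$ is a reading time, and to lie in $S$ otherwise. The preceding condition then holds at time $k+3$, and continues to hold while the values fall in $S$. Consequently the PDF of $(X_{k+3},\dots,X_{2k+3})$ on $S^{k+1}$ has a positive lower bound depending only on $k$. This is Doeblin's condition. Each recursion has a unique stationary law, and approaches it in total variation at a geometric rate depending only on $k$.

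The finite-dimensional PDFs are positive. For $\tau=0$ the order is exactly $k$. For $\tau>0$ it is exactly $k+1$, because on $\{y\le0<z\}$ the added term is affine in $x$ with a slope of sign $s(w)$.

For $1\le t\le k-1$, the variables $y,z,w$ are $\mathcal F_0$-measurable. Given $\mathcal F_0$, these steps of (A.3) form a linear Gaussian recursion with slopes in $[-1,1]$. Hence $H_j\le2j/\sigma^2\le2j$ for $j\le k-1$.

Write $E_{\mu,\sigma,\tau}$ for the stationary expectation. For every test, $E_{\mu,\sigma,0}\phi_n$ is continuous on $\mathcal N$. To see this, start the recursion at time $-b$ from independent standard normal values. The resulting expectation is continuous by Scheffé's lemma, and it converges to the stationary one uniformly as $b\to\infty$.

**Step 3: order $k$ imitates order $k+1$.** Fix $(\mu,\sigma)\in\mathcal N$ and a small $\tau>0$, and put $\sigma'=(\sigma^2-\tau^2)^{1/2}$. For an integer $N\ge1$, let $\zeta_N(v)=\Phi^{-1}(\{Nv\})$. Here $\Phi$ is the standard normal distribution function, braces denote the fractional part, and $\zeta_N(v)=0$ when $Nv$ is an integer. Define
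$$\mu_N(y,z)=\mu(y,z)+\begin{cases}\tau\zeta_N(z)+(\tau^2/\sigma)\zeta_N(y),&y\le0<z,\\ \tau s(z)\zeta_N(y),&\text{otherwise.}\end{cases}$$
The envelope $\tau|\zeta_N|$ gives $\|\mu_N-\mu\|\le\tau$ for every $N$. We claim that, for every test,
$$\lim_{N\to\infty}E_{\mu_N,\sigma',0}\,\phi_n=E_{\mu,\sigma,\tau}\,\phi_n.\tag{A.4}$$

Again start at time $-b$ from independent standard normal values. The joint PDF of the finite path $\mathbf x$ under $(\mu_N,\sigma')$ has the form $F(\mathbf x,\{N\mathbf x\})$. The function $F(\mathbf x,\mathbf u)$ is bounded, Borel in $\mathbf x$, and continuous in $\mathbf u$ on the open unit cube. For bounded Borel $\phi$,
$$\int\phi(\mathbf x)F(\mathbf x,\{N\mathbf x\})\,d\mathbf x\longrightarrow\iint\phi(\mathbf x)F(\mathbf x,\mathbf u)\,d\mathbf u\,d\mathbf x.$$
To verify this, first let $\phi$ have bounded support. For step functions of $\mathbf u$, the assertion is the weak convergence of a rapidly oscillating periodic function to its mean. A thin strip along the boundary of the cube contributes uniformly little. Off that strip, approximate $F$ by step functions of $\mathbf u$. The largest error tends to zero for each $\mathbf x$, so dominated convergence applies. Finally, the restriction on the support can be dropped because all the laws, including the limit, have mass one.

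The limit is the law obtained by replacing the variables $\zeta_N(X_t)$ with independent standard normal variables $\zeta_t$, independent of the noise and the initial values. We compute its transitions given the past of $X$ alone.

The variable $\zeta_{t-k+1}$ is first used at time $t$. If $t$ is not a reading time, $X_t$ is therefore conditionally normal with mean $\mu(y,z)$ and variance $\tau^2+\sigma'^2=\sigma^2$.

If $t$ is a reading time, other than the first step, then $t-1$ was not a reading time. The only earlier use of $\zeta_{t-k}$ was in
$$x-\mu(z,w)=\tau s(w)\zeta_{t-k}+\sigma'\varepsilon_{t-1}.$$
Given the past of $X$, the variable $\zeta_{t-k}$ is thus normal with mean $\tau s(w)\{x-\mu(z,w)\}/\sigma^2$ and variance $1-\tau^2/\sigma^2$. It follows that $X_t$ is conditionally normal with the mean in (A.3) and variance
$$\tau^2(1-\tau^2/\sigma^2)+\tau^4/\sigma^2+\sigma'^2=\sigma^2.$$
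After its first step, the limit process follows (A.3) exactly. Letting $b\to\infty$, with the uniform rate from Step 2, proves (A.4).

**Step 4: the contradiction.** Suppose that tests as in the theorem exist. The relatively closed sets
$$\mathcal N_j=\{(\mu,\sigma)\in\mathcal N:\ E_{\mu,\sigma,0}\phi_n\le1/2\text{ for all }n\ge j\}$$
cover $\mathcal N$. By Baire's theorem, some $\mathcal N_j$ has an interior point $(\mu,\sigma)$. For a small enough $\tau>0$, all the pairs $(\mu_N,\sigma')$ lie in $\mathcal N_j$. By (A.4), $E_{\mu,\sigma,\tau}\phi_n\le1/2$ for every $n\ge j$. This process has order $k+1$, which is a contradiction. ∎

### A.5 Proof of Theorem 3

**Step 1: no underestimation.** Fix $k<k_0$. For some pair in the list, $\operatorname{Cov}(U_t,V_t\mid Z_t)$ is nonzero with positive probability. Otherwise a monotone class argument would make $X_t$ independent of $\mathcal F_{t-k-1}$ given $Z_t$.

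Let $p,u,v,w$ be the densities in Lemma 1 for $Y_t=1,U_t,V_t,U_tV_t$ respectively. Then $pw-uv=p^2\operatorname{Cov}(U_t,V_t\mid Z_t=\cdot)$. Choose a unit cell $\Gamma$, a sign $e$ and $\delta\in(0,1)$ such that
$$\{z\in\Gamma:\ e(pw-uv)>\delta,\ p<1/\delta\}$$
has positive measure.

Take $h\asymp m^{-1/(4D+4)}$ and put $\nu=mh^D$. Expand $T(c)$ into products of cell totals and apply Lemma 1 to both segments. Almost surely, the step functions $T(c)/\nu^2$ and $Q(c)/\nu^3$ converge in measure on $\Gamma$ to $2(pw-uv)$ and $2p^3$.

Let $R$ be the union of the cells in $\Gamma$ with $eT(c)\ge\delta\nu^2$ and $Q(c)\le3\delta^{-3}\nu^3$. Its measure is eventually bounded away from zero. Choose an admissible $\theta$ of sign $e$ with $\delta^4/(12\nu)<|\theta|\le\delta^4/(6\nu)$. Each cell of $R$ contributes at least $\delta^5\nu/24$ to $\theta T(R)-\theta^2Q(R)$. The total is at least a positive multiple of $m$.

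The two penalties in (4.1) are $O(h^{-D}\log m)$ and $O(mh\log^3m)$, both of which are $o(m)$. Hence eventually $SWIC(k)>0$.

**Step 2: two independent segments.** Let $k\ge k_0$, and suppose that $p\le\Lambda$ and $\omega_k(h)\le Mh$. The criterion uses only $(X_1,\dots,X_{2m})$ and $(X_{3m+1},\dots,X_{5m})$. Let $P^\otimes$ be the law under which these come from independent copies of the process. We show that
$$P^\otimes\{SWIC(k)>0\}\le C/\log^2m,\tag{A.5}$$
with $C$ depending only on $k,d,\Lambda$ and $M$.

For $s$ in either segment, let $N'_s$ count the visits of the other segment to $c_s$. Put
$$a_s=1\{c_s\subset R\}\sum_t1\{c_t=c_s\}(U_s-U_t),$$
where $t$ runs over the other segment. Then $|a_s|\le N_s'$ and $\sum_sa_s^2\le Q(R)$. Moreover, the $a_s$ sum to zero within each cell. Proposition 1 therefore gives
$$T(R)=\sum_sa_sV_s=\sum_sa_s\xi_s+B,\qquad \xi_s=V_s-E[V_s\mid\mathcal G_s],\qquad |B|\le\sum_sN_s'\beta_s(h),$$
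where each $\mathcal G_s$ refers to its own copy.

Split each segment into residue classes modulo $k+1$. Given the other copy, $a_s$ is $\mathcal G_s$-measurable, and so are all earlier terms of its class. Hoeffding's lemma gives, for the sum over any one class,
$$E^\otimes\exp\sum_s(4\theta a_s\xi_s-2\theta^2a_s^2)\le1.$$
Averaging the $2(k+1)$ exponents and using convexity yields
$$E^\otimes\exp\Big[\frac2{k+1}\Big\{\theta\sum_sa_s\xi_s-\theta^2Q(R)\Big\}\Big]\le1.$$
The expression in braces thus exceeds the first penalty in (4.1) with probability at most $m^{-4(D+1)\#(R)}$. For $m\ge4$ there are at most $m^{3D}$ admissible cubes, and there are $O(\log^3m)$ choices of $(i,h,\theta)$. A union bound gives total probability $O(m^{-3})$.

The bound on $|B|$ depends only on $h$. By independence, its expectation is at most $2\Lambda Mm^2h^{D+1}$. By Markov's inequality, the probability that it exceeds $m^2h^{D+1}\log^3m$ for some admissible $h$ is $O(1/\log^2m)$. This proves (A.5).

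**Step 3: removing independence without mixing.** By the Markov property, the law of $(X_{r+1},X_{r+2},\dots)$ given $\mathcal F_r$ has density
$$\rho_r=\pi_{r+k+1}(Z_{r+k+1})/p(Z_{r+k+1})$$
with respect to its unconditional law. For $k=0$, this density is one. Let $A_m=\{SWIC(k)>0\}$. For $2m<r\le3m$ and $b>0$, it follows that
$$P(A_m\cap\{\rho_r\le b\})\le bP^\otimes(A_m).\tag{A.6}$$

Choose $b$ with $P(\rho_0\le b)>1/2$. Let $A_m'$ be the event that $\rho_r\le b$ for at least half of the $r\in(2m,3m]$. By Birkhoff's theorem, $A_m'$ holds eventually, almost surely. Averaging (A.6) over $r$ gives
$$P(A_m\cap A_m')\le2bP^\otimes(A_m).$$
By (A.5), these probabilities are summable over the powers of two. Taking $k=k_0$, the Borel–Cantelli lemma shows that eventually $SWIC(k_0)\le0$. ∎

### A.6 Proof of Theorem 4

**Part (1).** Apply the argument for (A.6) with block length $k+1$. On $\mathcal P$ the density ratio is at most $3^{k+1}$, so $P\le3^{k+1}P^\otimes$ on the two segments. It therefore suffices to bound the errors under $P^\otimes$. The first assertion follows from (A.5).

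For the second, take $R=[0,1)^D$ and $h\asymp m^{-2/(D+2)}$. With $p,u,v,w$ as in Section A.5,
$$E^\otimes T(R)=2m^2h^D\int(w\,\Pi_hp-v\,\Pi_hu).$$
Since $p=E\pi_t$ and $u=E[U_t\pi_t]$, both lie within $Mh$ of their cell averages in $L^1$. Also, $v,w\le(3/2)^k$. Thus $E^\otimes T(R)=2m^2h^D\{\gamma+O(h)\}$.

The lower bound on the transition PDF gives Doeblin's condition. The uniform mixing coefficients $\varphi_j$ therefore decay geometrically, uniformly on $\mathcal P$. The correlation of square-integrable variables separated by $j$ steps is at most $2\varphi_j^{1/2}$ (Ibragimov, 1962). Consequently
$$\operatorname{Var}\sum_{t\in I_j}f(X_{t-k-1},\dots,X_t)\le Cm\,Ef^2.\tag{A.7}$$
In particular, $EN_j(c)^2\le C(mh^D+m^2h^{2D})$.

Put $\Sigma=m^2h^D+m^3h^{2D}$. Then $E^\otimes Q(R)\le C\Sigma$. Condition on the second segment. By (A.7), the mean conditional variance of $T(R)$ is at most $Cm\max_cEN_2(c)^2\le C\Sigma$. The conditional mean is a sum as in (A.7) with $|f|\le Cmh^D$, so its variance is at most $Cm^3h^{2D}$. Hence $\operatorname{Var}^\otimes T(R)\le C\Sigma$.

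Choose an admissible $\theta$ with the sign of $\gamma$ and $|\theta|\asymp(\log m/\Sigma)^{1/2}$. The inequalities of Chebyshev and Markov give, uniformly on $\mathcal P$,
$$\frac{SWIC(k)}{|\theta|m^2h^D}\ge2|\gamma|-O_p\Big(\frac{\sqrt{\Sigma\log m}}{m^2h^D}+h\log^3m\Big).$$
The remainder is $O_p(r_n\sqrt{\log n}+n^{-2/(D+2)}\log^3n)$. This proves (1) and Remark 2.

**Part (2).** Let $h$ be the largest dyadic number not exceeding $\epsilon r_n$, where $\epsilon>0$ is a small constant. Write $F=[0,1/2)^d$, and put
$$\chi(x)=\cos(\pi x^{(1)}),\qquad \psi(z)=\prod_{j=1}^D\sin(2\pi z^{(j)}/h).$$
Constants in this part depend only on $k$ and $d$.

*The alternative.* Let $P^*$ have the transition PDF
$$q^*_t=1+\frac h4\,1\{X_{t-k-1}\notin F,\ X_{t-k}\in F\}\,\psi(Z_t)^2\chi(X_t).$$
Under $P^*$,
$$\operatorname{Cov}(U_t,V_t\mid Z_t)=-\frac h4\,1\{X_{t-k}\in F\}\,\psi(Z_t)^2\operatorname{Var}(U_t\mid Z_t)\int_F\chi.$$
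Both $p$ and $\operatorname{Var}(U_t\mid Z_t)$ are bounded below, so $|\gamma|\ge h/C$.

The PDF $\pi_t$ is a product of $k$ transition PDFs, whose indicators are all $\mathcal F_{t-k-1}$-measurable. Its gradient in the unit cube is therefore bounded by $C$. By (2.2), $P^*\in\mathcal P$ for large $M_0$.

If $D=1$, the Kullback–Leibler divergence of the sample under $P^*$ from an independent uniform sample is at most $Cnh^2\le C\epsilon^2$. Pinsker's inequality finishes this case. From now on, let $D\ge2$.

*The null models.* Let $\lambda$ be constant on each cell, with independent values $\lambda_c$. Each is $0$ with probability $1-h$, and $\pm1/2$ with probability $h/2$ each. Let $P_\lambda$ have the transition PDF
$$\begin{cases}1+\lambda(Z_t)\psi(Z_t)\chi(X_t),&X_{t-k}\in F,\\ 1+\lambda(Z_{t+1})\psi(Z_{t+1}),&X_{t-k}\notin F.\end{cases}$$
Both expressions lie in $[1/2,3/2]$ and integrate to one in $X_t$. The order is at most $k$.

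Since $\psi$ vanishes on the faces of the cells, $\lambda\psi$ is Lipschitz, with gradient at most $Ch^{-1}1\{\lambda\ne0\}$. The case distinctions in $\pi_t$ are again $\mathcal F_{t-k-1}$-measurable, and the blocks have bounded PDFs. Hence
$$E\int_{(0,1)^D}\|\nabla\pi_t\|\le Ch^{-1}\operatorname{Leb}\{\lambda\ne0\}.$$
The number of nonzero $\lambda_c$ is binomial with mean $h^{1-D}\to\infty$. With prior probability tending to one, $\operatorname{Leb}\{\lambda\neq0\}\le2h$, and then $P_\lambda\in\mathcal P$ for large $M_0$.

*Comparison of the laws.* Start all chains from independent uniform values $X_{-n-k},\dots,X_{-n}$. By Doeblin's condition, this changes the law of $(X_1,\dots,X_n)$ by $o(1)$ in total variation, uniformly in $\lambda$. Let $\bar P$ be the mixture over $\lambda$ of the laws of the whole path, and let $\bar q_t$ be its predictive PDF evaluated at $X_t$. All the PDFs lie in $[1/2,3/2]$, so the chain rule and the $\chi^2$ bound give
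$$KL(P^*\|\bar P)\le4\sum_{t=-n+1}^nE^*(q_t^*-\bar q_t)^2.$$

Let $N_c$ count the blocks $Z_{-n+1},\dots,Z_{n+1}$ in $c$. Step $t$ involves one cell: that of $Z_t$ if $X_{t-k}\in F$, and that of $Z_{t+1}$ otherwise. A cell is involved in at most $2N_c$ steps. The likelihood factorizes over cells, and $\bar q_t$ is obtained by inserting the posterior mean of the relevant $\lambda_c$.

Suppose first that the relevant cell has $N_c=1$, and that $t>-n+1$. If $X_{t-k}\notin F$, the posterior mean is zero. If $X_{t-k}\in F$, the only earlier factor containing $\lambda_c$ is $1+\lambda_c\psi(Z_t)$, which is present exactly when $X_{t-k-1}\notin F$. The posterior mean is then $(h/4)\psi(Z_t)1\{X_{t-k-1}\notin F\}$. In both cases $\bar q_t=q^*_t$.

The first step contributes $O(h^2)$. At any step, the posterior mean is at most $h(3/2)^{2N_c}$ in absolute value, because each likelihood factor is at most $3/2$ and equals one when $\lambda_c=0$. Since $(3/2)^4<6$, we obtain
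$$KL(P^*\|\bar P)\le Ch^2\Big\{1+\sum_cE^*\big[6^{N_c}1\{N_c\ge2\}\big]\Big\}.$$

Two given blocks share a cell with probability at most $2^kh^D$, even if they overlap. Indeed, each observation in the later block must fall in a cube determined by an earlier observation. Thus $\sum_cP^*(N_c\ge2)\le Cn^2h^D$.

After any visit to $c$, the conditional probability of a further visit is at most $2kh^d+2^{k+1}nh^D$, where the first term covers overlapping blocks. Since $D\ge2$, we have $nh^D\le\epsilon^D$, so this probability is at most $1/12$ for small $\epsilon$. Hence $P^*(N_c\ge j+2)\le12^{-j}P^*(N_c\ge2)$, and
$$KL(P^*\|\bar P)\le C(h^2+n^2h^{D+2})\le C\epsilon^2.$$

For small $\epsilon$, Pinsker's inequality bounds the total variation distance by $1/4$. Returning to the stationary laws and restricting the prior to $\mathcal P$ adds $o(1)$. The two worst-case errors of any test therefore sum to at least $3/4-o(1)$. Since $|\gamma|\ge\epsilon r_n/(2C)$ under $P^*$, part (2) follows. ∎
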